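# A short convergence proof for the Chebyshev pseudo-spectral method in the optimal control of Burgers' equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence theorem of Mohammadizadeh, Tehrani and Noori Skandari concerns space-time Chebyshev collocation of the optimality system for the viscous Burgers equation. For continuous data, it states that if the initial traces and the time derivatives of the discrete solutions converge uniformly to $C^2$ functions, then the discrete solutions converge to a solution of the optimality system. A short direct proof is given here, using only Gauss quadrature, integration by parts and the Weierstrass theorem. The original argument relies on a Lipschitz assumption that fails for every positive viscosity, and this assumption is not used. The collocation tolerance may tend to zero at any rate.

## 1 Introduction

Equations in which convection competes with diffusion arise throughout fluid mechanics, and the viscous Burgers equation is a standard model for testing methods that control them. A numerical method replaces the control problem, or its optimality conditions, by finitely many algebraic relations. One then needs to know that limits of discrete solutions solve the continuous problem.

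For pseudo-spectral methods, this question has been studied in several settings. Canuto and Quarteroni [4] analyzed parabolic problems with nonperiodic boundary conditions. Maday and Quarteroni [10] studied collocation of Burgers' equation, and E [5] obtained optimal convergence rates in a semigroup framework. For the control of ordinary differential equations, Gong, Kang and Ross [7] combined relaxed discrete constraints with the assumption that derivatives of the interpolants converge uniformly. Kang [8] removed that assumption by adding constraints to the discrete problem. Elgindy and Karasözen [6] developed a direct Gegenbauer–Galerkin method for the control of Burgers' equation.

The work closest to ours is that of Mohammadizadeh, Tehrani and Noori Skandari [11]. They applied the Chebyshev pseudo-spectral (CPS) method to the optimality system in both variables, and their main convergence result is [11, Theorem 4]. Their proof, the only one we know of, proceeds by contradiction and by two successive density arguments. At one step it applies to the limit an inequality that is known only for the discrete solutions. This requires control of the space derivatives. The only hypothesis that provides such control is the Lipschitz condition [11, (15)], which Burgers' equation does not satisfy (see Remark 1).

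We prove the theorem without that condition. The proof fixes the time and applies one lemma about polynomials in one variable to both equations. The main observation is that the interior collocation points are the Gauss nodes of the *concave* weight $\sqrt{1-x^2}$. This gives, in one line, a discrete form of an inequality of Alzer and Kwong [1], by the same double integration by parts that they use. Combining quadrature with an energy estimate is classical in spectral methods [3], and identifying a limit by moving derivatives onto a test function is familiar from Lax and Wendroff [9].

Sections 2–4 recall the problem, its optimality conditions and the scheme. Section 5 contains the whole proof. Section 6 gives two examples on the separate question of feasibility, and Section 7 concludes.

## 2 The control problem for Burgers' equation

Given a viscosity $\nu>0$, a parameter $\alpha>0$ and a target $y_d$, the problem is to minimize

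$$
\frac12\int_0^T\!\!\int_a^b\big((y-y_d)^2+\alpha u^2\big)\,dx\,dt
$$

subject to

$$
y_t-\nu y_{xx}+yy_x=\Phi(u),\qquad y(t,a)=y(t,b)=0,\qquad y(0,x)=y_0(x).
$$

We take $\Phi$, $y_d$ and $y_0$ to be continuous. The analysis in [11] assumes that $\Phi$ is continuously differentiable, and its density arguments use the continuity of $y_d$ and $y_0$. Some such condition is unavoidable, since the scheme does not see a change of the data at a point outside all the grids. Localized controls and discontinuous targets are treated in Remark 3.

## 3 Optimality conditions

The system discretized in [11] couples the state with an adjoint variable $p$, where $u=-p/\alpha$:

$$
y_t-\nu y_{xx}+yy_x=\Phi(-p/\alpha),\qquad p_t+\nu p_{xx}+yp_x=y_d-y .
$$

The function $p$ vanishes at $x=a$, at $x=b$ and at $t=T$.

Map $[0,T]\times[a,b]$ affinely onto $S=[-1,1]^2$, and denote the transformed functions by capital letters. Define

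$$
\begin{aligned}
R_1[Y,P]&=Y_t-\mu Y_{xx}+\kappa YY_x-F_1(t,x,Y,P),\\
R_2[Y,P]&=P_t+\mu P_{xx}+\kappa YP_x-F_2(t,x,Y,P),
\end{aligned}
$$

where

$$
\mu=\frac{2T\nu}{(b-a)^2},\qquad \kappa=\frac{T}{b-a},\qquad F_1=\frac T2\,\Phi(-P/\alpha),\qquad F_2=\frac T2\,(Y_d-Y).
$$

The system becomes

$$
R_1[Y,P]=R_2[Y,P]=0\quad\text{on }S, \tag{1}
$$

$$
Y(t,\pm1)=P(t,\pm1)=0,\qquad Y(-1,x)=Y_0(x),\qquad P(1,x)=0. \tag{2}
$$

Only the continuity of $F_1$ and $F_2$ will be used. In particular, the sign in front of $\Phi$, which differs between (7) and (14) of [11], does not matter.

## 4 The CPS method for the optimality conditions

For $N\ge2$, let $t_k=x_k=-\cos(k\pi/N)$, $0\le k\le N$. The nodes with $0<k<N$ are called *interior*. The unknowns are the grid values of two polynomials $Y^N,P^N$ of degree at most $N$ in each variable.

The Chebyshev differentiation matrices are exact on such polynomials. Hence the relaxed discrete system [11, (30)] reads

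$$
\begin{cases}
|R_i[Y^N,P^N](t_j,x_k)|\le\varepsilon_N, & i=1,2,\quad 0<j,k<N,\\
|Y^N(t_j,\pm1)|\le\varepsilon_N,\quad |P^N(t_j,\pm1)|\le\varepsilon_N, & 0\le j\le N,\\
|Y^N(-1,x_k)-Y_0(x_k)|\le\varepsilon_N,\quad |P^N(1,x_k)|\le\varepsilon_N, & 0\le k\le N.
\end{cases} \tag{3}
$$

The tolerance chosen in [11] is

$$
\varepsilon_N=\frac{\sqrt N}{2N-1}\,W\Big(\frac1{2N-1}\Big), \tag{4}
$$

where $W$ is a modulus of continuity. In particular, $W(z)\to0$ as $z\to0$, and $W(z)\ge cz$ on $(0,2]$ for some $c>0$. We allow any tolerance $\varepsilon_N\to0$, including $\varepsilon_N=0$.

## 5 The convergence analysis

In this section, $N$ tends to infinity through an arbitrary unbounded set of integers. Integrals without limits are over $[-1,1]$. Put

$$
\rho(x)=\sqrt{1-x^2},\qquad Q_N(f)=\frac\pi N\sum_{k=1}^{N-1}(1-x_k^2)f(x_k),\qquad \|f\|_N=Q_N(f^2)^{1/2}.
$$

The rule $Q_N$ is the Gauss rule with $N-1$ nodes for the weight $\rho$ (see [12]). We use three elementary properties of it.

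**(a)** $Q_N(f)=\int f\rho$ for polynomials $f$ of degree at most $2N-3$.

**(b)** $Q_N(f)\le\int f\rho$ if $f=\gamma x^{2N-2}+(\text{lower powers})$ with $\gamma\ge0$. To see this, apply (a) to $f-\gamma\prod_{k=1}^{N-1}(x-x_k)^2$.

**(c)** $Q_N(f)\to\int f\rho$ for continuous $f$, because $Q_N(f)$ is a Riemann sum for $\int_0^\pi f(-\cos\theta)\sin^2\theta\,d\theta$.

**Lemma 1.** *Let $e_N$ be polynomials of degree at most $N$ that vanish at $\pm1$ and tend to zero uniformly on $[-1,1]$. Let $r\in C[-1,1]$. Suppose that*

$$
|e_N''-r|\le C|e_N'|+\delta_N\quad\text{at the interior nodes}, \tag{5}
$$

*where $C$ is a constant and $\delta_N\to0$. Then $r=0$.*

*Proof.* Apply (b) to $(e_N^2)''$ and integrate by parts twice. There are no boundary terms, since $e_N^2$ has double zeros at $\pm1$. As $\rho''=-\rho^{-3}<0$, we get

$$
2Q_N\big((e_N')^2+e_Ne_N''\big)\le\int(e_N^2)''\rho=\int e_N^2\,\rho''\le0 .
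$$

By the Cauchy–Schwarz inequality and (5), there is a constant $C'$ such that

$$
\|e_N'\|_N^2\le\|e_N\|_N\|e_N''\|_N\le\|e_N\|_N\big(C\|e_N'\|_N+C'\big).
$$

Since $\|e_N\|_N\to0$, it follows that $\|e_N'\|_N\to0$. Then (5) gives $\|e_N''-r\|_N\to0$.

Fix an integer $m\ge0$ and let $h=x^m(1-x^2)^2$. The function $h\rho$ belongs to $C^2[-1,1]$ and vanishes at $\pm1$ together with its derivative. By (c), the limit just obtained, and (a),

$$
\int rh\rho=\lim Q_N(rh)=\lim Q_N(e_N''h)=\lim\int e_N''\,h\rho=\lim\int e_N\,(h\rho)''=0 . \tag{6}
$$

Thus all moments of the continuous function $r\rho^5$ vanish, and $r=0$ by the Weierstrass theorem. ∎

We can now prove [11, Theorem 4].

**Theorem 1.** *Let $\mu>0$, let $F_1,F_2,Y_0$ be continuous, and let $\varepsilon_N\to0$. Let $(Y^N,P^N)$ solve (3). Suppose that, along a subsequence,*

$$
Y^N(-1,\cdot)\to\phi_1,\qquad P^N(-1,\cdot)\to\phi_2,\qquad Y^N_t\to\lambda_1,\qquad P^N_t\to\lambda_2
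$$

*uniformly, where $\phi_1,\phi_2\in C^2[-1,1]$ and $\lambda_1,\lambda_2\in C^2(S)$. Then, along that subsequence, $(Y^N,P^N)$ converges uniformly on $S$ to a $C^2$ solution of (1)–(2).*

*Proof.* Integration in time shows that $Y^N$ and $P^N$ converge uniformly to the $C^2$ functions

$$
Y(t,x)=\phi_1(x)+\int_{-1}^t\lambda_1(s,x)\,ds,\qquad P(t,x)=\phi_2(x)+\int_{-1}^t\lambda_2(s,x)\,ds .
$$

Every point on a side of $S$ is a limit of grid points on that side, so the last two lines of (3) give (2).

Fix $t\in[-1,1]$ and choose interior time nodes $\tau_N\to t$. By the Weierstrass theorem and two integrations, there are polynomials $q_N$ of degree at most $N$ with

$$
q_N''\to Y_{xx}(t,\cdot)\ \text{ uniformly},\qquad q_N(\pm1)=Y^N(\tau_N,\pm1).
$$

Their end values tend to $Y(t,\pm1)$, so $q_N\to Y(t,\cdot)$ in $C^2[-1,1]$. The polynomials $e_N=Y^N(\tau_N,\cdot)-q_N$ therefore vanish at $\pm1$ and tend to zero uniformly. Substituting $q_N+e_N$ in the space derivatives gives, uniformly in $x$,

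$$
R_1[Y^N,P^N](\tau_N,\cdot)=R_1[Y,P](t,\cdot)-\mu e_N''+\kappa Y^N(\tau_N,\cdot)\,e_N'+o(1). \tag{7}
$$

The left side is at most $\varepsilon_N$ in absolute value at the interior nodes, and $Y^N$ is uniformly bounded. Hence Lemma 1 applies with $r=R_1[Y,P](t,\cdot)/\mu$, and this function is zero.

The same construction with $P$ in place of $Y$ gives

$$
R_2[Y^N,P^N](\tau_N,\cdot)=R_2[Y,P](t,\cdot)+\mu e_N''+\kappa Y^N(\tau_N,\cdot)\,e_N'+o(1),
$$

and Lemma 1 applies with $r=-R_2[Y,P](t,\cdot)/\mu$. Since $t$ was arbitrary, (1) follows. ∎

The following remarks compare the hypotheses with those of [11]. The proof above does not depend on them.

**Remark 1.** Write $R_1=Y_t-\psi_1$ and $R_2=P_t-\psi_2$. Condition [11, (15)] requires the values of $\psi_i$ for two pairs $(Y,P)$ and $(\tilde Y,\tilde P)$ to differ by at most $M_i(|Y-\tilde Y|+|P-\tilde P|)$. If this is granted, then $R_i[Y^N,P^N]\to R_i[Y,P]$ uniformly, and (1) follows from (3) at once.

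However, take $Y=x^2(1-x^2)$ and $\tilde Y=P=\tilde P=0$. At $x=0$, the condition for $\psi_1$ reads $2\mu\le0$, which is false. Lemma 1 is what replaces this condition.

**Remark 2.** The hypothesis of [11, Theorem 4] can also be read as requiring only pointwise convergence of the two initial traces along the subsequence. For the tolerance (4), the two readings are equivalent.

To see this, let $I_N$ denote interpolation at $x_0,\dots,x_N$. It is classical that $\|I_Nf\|_\infty=O(\log N)\max_k|f(x_k)|$, and that $I_Nf\to f$ in $L^2$ for continuous $f$ and uniformly for $f\in C^2$ (see [3, 13]). Since $\varepsilon_N\log N\to0$, both $P^N(1,\cdot)$ and $Y^N(-1,\cdot)-I_NY_0$ tend to zero uniformly.

The first limit shows that $P^N(-1,\cdot)=P^N(1,\cdot)-\int P^N_t\,dt$ converges uniformly. The second gives $Y_0=\phi_1$ almost everywhere, hence everywhere. Thus $Y_0\in C^2$, and $Y^N(-1,\cdot)$ also converges uniformly.

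**Remark 3.** Suppose that $F_1,F_2$ are only bounded on bounded sets, and are continuous on $G\times\mathbb R^2$ for a relatively open set $G\subset S$. Under the other hypotheses of Theorem 1, the limit satisfies (2), and it satisfies (1) on $G$.

Indeed, let $J\subset(-1,1)$ be a compact interval with $\{t\}\times J\subset G$. The substitution leading to (7) now gives (5) with $r$ replaced by uniformly bounded functions $r_N$, which converge to $r$ uniformly on $J$. The proof of Lemma 1 still shows that $\|e_N''-r_N\|_N\to0$, and that $Q_N(e_N''h)\to0$ for the functions $h$ in (6). Since $\|e_N''\|_N$ is bounded, the latter limit extends by uniform approximation to every continuous $h$ supported in $J$. For these $h$ we get $\int rh\rho=\lim Q_N(r_Nh)=0$, so $r=0$ on $J$. Points of $G$ with $x=\pm1$ follow by continuity.

This covers the localized control $\Phi(u)=\chi_\omega u$, where $\omega$ is an interval of positive length. The state equation then holds away from the ends of $\omega$. Its differential part is continuous, which forces $P$ to vanish at those ends, so the equation holds there too.

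## 6 Examples

Theorem 1 starts from a sequence of discrete solutions. Their existence is the subject of a separate statement, [11, Theorem 3], which is not used above. That statement takes a solution of (1)–(2) in the class $C^1_W$, whose first derivatives have modulus of continuity $W$. It asserts that (3)–(4) is solvable for large $N$, with grid error

$$
O\Big(\frac1{2N-1}\,W\Big(\frac1{2N-1}\Big)\Big). \tag{8}
$$

Its proof also uses the condition discussed in Remark 1. The first example recovers the conclusion for $C^4$ solutions, and shows that the hypotheses of Theorem 1 can be met. The second shows that $C^1_W$ regularity is not enough when the target is merely continuous.

**Example 1.** Let $(Y,P)$ be a solution of (1)–(2) that is $C^4$ in a neighborhood of $S$, and let $\Phi$ be locally Lipschitz. By simultaneous approximation [2], a function that is $C^4$ near $S$ can be approximated in $C^2(S)$, with error $O(N^{-2})$, by polynomials of degree at most $N$.

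Choose such approximations $Y^N,P^N$. All left sides in (3) are then $O(N^{-2})$, whereas (4) is at least a constant multiple of $N^{-3/2}$. So (3) holds for large $N$, the error satisfies (8), and the sequence satisfies the hypotheses of Theorem 1.

**Example 2.** Take $T=2$, $[a,b]=[-1,1]$, $\nu=1$, $\Phi=0$, $Y_0=0$ and $W(z)=z$. With $T_n$ the Chebyshev polynomials, define

$$
g=\sum_{j\ge1}2^{-j}T_{4^j},\qquad f''=g,\quad f(\pm1)=0,\qquad Y_d=-f+(1-t)g .
$$

Then $Y=0$, $P=(1-t)f$ is a $C^2$ solution of (1)–(2), so it belongs to $C^1_W$. Suppose that (3)–(4) had solutions with grid error $O(N^{-2})$, as (8) requires.

Let $2N=4^m$ with $m$ large, so that $t=0$ is a node. Put $v=P^N(0,\cdot)$ and $\eta=N^{-1}\log N$. We use the interpolation bound of Remark 2 and Bernstein's inequality, $\rho|q'|\le N\|q\|_\infty$ for polynomials $q$ of degree at most $N$. Applied to $(P^N-P)(\cdot,x_k)$ and to $v$, they give

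$$
P^N_t(0,x_k)=-f(x_k)+O(\eta),\qquad \rho|v'|=O(N\log N).
$$

Since $Y^N=O(N^{-2})$ on the grid, the inequality for $R_2$ in (3) yields $\rho|v''-g|=O(\eta)$ at the interior nodes.

Now $(\rho^5)''=s\rho$ with $s=20x^2-5$, so (a) and integration by parts give $Q_N(v''\rho^4)=Q_N(vs)$. Also, the Riemann sum $Q_N(fs)$ has error $O(N^{-1})$. Hence

$$
Q_N(g\rho^4)=Q_N(vs)+O(\eta)=\int fs\rho+O(\eta)=\int g\rho^5+O(\eta).
$$

On the other hand, the terms of $g$ with $j<m$ are integrated exactly. For $j\ge m$, the polynomial $T_{4^j}$ equals $1$ at every node, while $\int T_{4^j}\rho^5=0$. Therefore

$$
Q_N(g\rho^4)-\int g\rho^5=2^{1-m}\int\rho^5=\sqrt{2/N}\int\rho^5 .
$$

This is not $O(\eta)$, a contradiction.

## 7 Conclusions

The convergence theorem of [11] follows from a single one-dimensional lemma, which rests on Gauss quadrature and the concavity of $\sqrt{1-x^2}$. The proof requires no Lipschitz condition, no approximation rate and no particular form of the tolerance. As in [11], the convergence of the initial traces and of the time derivatives is a hypothesis, and the conclusion is that the limit solves the optimality system.
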